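# PRODV: A Product-Form Donsker–Varadhan Bound and the Minimax Risk of Mutual Information Estimation with a Known Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information Bottleneck requires the mutual information between an input and the output of a stochastic encoder. The encoder is known, while the input distribution is seen only through $n$ samples. We characterize the minimax absolute error of this problem, over all input distributions, for every encoder of finite capacity. Let $\tau(M)$ be the largest expected excess of the information density over $\log M$. Then the minimax error is $\frac12\tau(n\log n)$, up to a constant factor inside $\tau$ and error terms that can be made arbitrarily small for large $n$. This extends the $k/\log k$ law of discrete entropy estimation to all such encoders.

The upper bound rests on PRODV, a finite-sample form of the Donsker–Varadhan objective. In expectation it is a valid bound for every fixed critic, and its bias is exponentially small for a bounded optimal critic.

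For $d$-dimensional diagonal Gaussian encoders whose per-coordinate parameters range over a fixed compact set, any fixed accuracy takes $\exp(d\mathsf C+(1+o(1))\sqrt{\mathsf Vd\log d})$ samples. Here $\mathsf C>0$ and $\mathsf V$ are the capacity and the maximal dispersion of one coordinate. The same formula holds for estimating the latent entropy from latent samples alone.

## 1 Introduction

Many objectives in representation learning contain the mutual information $\mathrm{MI}(X;Z)$ between an input $X$ and a representation $Z$. In the Information Bottleneck (Tishby et al., 2000; Alemi et al., 2017), $Z$ is drawn from an encoder whose density can be evaluated. The difficulty lies in the marginal law of $Z$, which is a mixture over the unknown input distribution.

REMEDI (Nilsson et al., 2024) estimates the entropy of this mixture by fitting a base density and correcting it with the Donsker–Varadhan formula. Its authors prove consistency and observe that mixture models become data-inefficient as the dimension grows. This leaves open how much of that inefficiency any method can remove. Even for additive Gaussian noise, the known upper and lower bounds on the sample size are different exponentials in the dimension (Goldfeld et al., 2020).

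We answer the question for each encoder separately, in the worst case over input distributions. The contributions are the following.

- We introduce the *PROduct-form Donsker–Varadhan* bound (PRODV). For a fixed critic, its expectation never exceeds the relative entropy (Theorem 3.1).
- We construct a polynomial-time estimator from it. For every known encoder and every input law with finite mutual information, its bias is controlled by the tail of the information density at the scale $\log(n\log n)$ (Theorem 3.2).
- We prove a matching lower bound for every encoder of finite capacity, with the same leading constant $1/2$ (Theorem 3.3). This is the main result.
- For diagonal Gaussian encoders with per-coordinate parameters in a compact set, we determine the first two terms of the logarithm of the sample complexity. They are unchanged when the latent entropy is estimated from latent samples only (Theorem 4.1).

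## 2 Related works

**Variational bounds.** MINE (Belghazi et al., 2018) uses the empirical Donsker–Varadhan objective. REMEDI adds it to the cross-entropy estimator KNIFE (Pichler et al., 2022). InfoNCE (van den Oord et al., 2018) is a valid lower bound at every batch size, and Poole et al. (2019) and Song and Ermon (2020) reduce its bias. Nowozin (2018) combines several batch sizes to debias importance-weighted bounds. McAllester and Stratos (2020) show that distribution-free lower confidence bounds on mutual information are $O(\log n)$. Their adversary may change the encoder, so the result does not give the risk for a given one.

**Discrete entropy.** For the noiseless encoder on $k$ symbols, the sample complexity is of order $k/\log k$ (Valiant and Valiant, 2011), and the minimax rate is known (Jiao et al., 2015; Wu and Yang, 2016). Orlitsky et al. (2016) and Hao and Orlitsky (2020) obtain an effective sample size $n\log n$ for each discrete distribution. These works use the fact that the functional is a sum over input symbols, which fails when the outputs of different inputs overlap. We borrow their Poissonization, Chebyshev polynomials and moment matching. Overlap is handled by Lemmas A.2 and B.3.

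**Gaussian encoders.** The closest work is Goldfeld et al. (2020). For inputs in $[-1,1]^d$ and additive Gaussian noise, they bound the plug-in error by $O(c^d/\sqrt n)$ and prove an exponential lower bound with a smaller exponent. Ghosh et al. (2026) obtain root-$n$ entropy estimates for Gaussian mixtures through maximum likelihood. We study the dependence on the dimension.

**Information spectrum.** Tails of the information density govern channel resolvability (Han and Verdú, 1993), including its second-order term (Watanabe and Hayashi, 2014). Appendix C follows the standard arguments of that theory and of channel dispersion (Polyanskiy et al., 2010).

## 3 Method

### 3.1 Preliminary concepts

Logarithms are natural, $t_+=\max(t,0)$, $\log_+t=(\log t)_+$, and $H_m=\sum_{j=1}^m1/j$. We write $R(\mathbb P\|\mathbb Q)$ for relative entropy. Unless stated otherwise, $c$, $C$ and $n_0$ are positive universal constants.

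An *encoder* is a jointly measurable conditional density $w(z|x)$ between standard Borel spaces, with respect to a $\sigma$-finite measure $dz$. For an input law $P$, set
$$
p(z)=\int w(z|x)\,P(dx),\qquad \iota(x,z)=\log\frac{w(z|x)}{p(z)},\qquad \mathrm{MI}(P)=\mathbb E\,\iota(X,Z).
$$
The *capacity* is $\sup_P\mathrm{MI}(P)$. For $M>0$, define the *information tail*
$$
\tau_P(M)=\mathbb E\,(\iota(X,Z)-\log M)_+,\qquad \tau(M)=\sup_P\tau_P(M).
$$
The minimax risk is
$$
\mathcal R_n=\inf_{\hat I}\sup_P\ \mathbb E\,|\hat I(X_1,\dots,X_n)-\mathrm{MI}(P)|,
$$
where the $X_i$ are independent with law $P$. The estimator knows $w$ and may be randomized, so it can draw $Z_i\sim w(\cdot|X_i)$.

### 3.2 Limitations of existing approaches

Let $X\sim\mathbb P$ and $Y_1,\dots,Y_m\sim\mathbb Q$ be independent. For a critic $T$, the empirical Donsker–Varadhan objective is
$$
T(X)-\log\Big(\frac1m\sum_{j=1}^m e^{T(Y_j)}\Big).
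$$
By Jensen's inequality it is biased upward. At a nonconstant optimal critic its mean exceeds $R(\mathbb P\|\mathbb Q)$, so the corrected entropy estimate is no longer an upper bound.

InfoNCE restores validity by including $X$ in the average. With a known encoder it is a Monte Carlo version of the plug-in estimator, which is already suboptimal in the noiseless case (Wu and Yang, 2016).

### 3.3 The PRODV approach

We replace the logarithm of a sum by the integral of a product:
$$
\Psi_m=H_m-\int_0^1\Big[1-\prod_{j=1}^m\big(1-u\,e^{T(Y_j)-T(X)}\big)_+\Big]\frac{du}{u}.\tag{1}
$$
The integrand is a polynomial until the product vanishes, and equals $1/u$ afterwards. Given the ratios $e^{T(Y_j)-T(X)}$, it can be integrated with $O(m^2)$ arithmetic operations and one logarithm.

**Theorem 3.1.** *Let $T$ take values in $[-\infty,\infty)$, be finite $\mathbb P$-almost surely, and satisfy $0<\mathbb E^{\mathbb Q}e^T<\infty$. Put $\bar T=T-\log\mathbb E^{\mathbb Q}e^T$. For all $m\ge1$ and $M\ge1$,*
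$$
\mathbb E^{\mathbb P}\min(\bar T,\log M)-\frac Mm e^{-m/M}\ \le\ \mathbb E\,\Psi_m\ \le\ R(\mathbb P\|\mathbb Q).
$$

For a fixed base density and critic, subtracting $\Psi_m$ from the cross-entropy therefore gives an upper bound on the entropy in expectation. If $T$ is optimal and $d\mathbb P/d\mathbb Q\le M\le m$, the bias is at most $e^{-m/M}$.

### 3.4 Algorithm

Let $\mathrm{Ch}_j$ be the Chebyshev polynomial defined by $\mathrm{Ch}_j(\cos\theta)=\cos j\theta$.

**Algorithm 1.** The input is $X_1,\dots,X_n$.

1. Draw $Z_i\sim w(\cdot|X_i)$ independently.
2. For $m<n$, define $\hat I_m$ as the average of (1) over $i\le m+1$. The $i$th term uses $T=\log w(Z_i|\cdot)$ and $X=X_i$, with the other points among $X_1,\dots,X_{m+1}$ as the $Y_j$.
3. Set $D=\lfloor(\log n)/20\rfloor$ and $m_0=\lfloor (n-1)/(2D)\rfloor$. Expand
$$
K(y)=y\left(\frac{1-\mathrm{Ch}_D(y)}{D^2(1-y)}\right)^2=\sum_{l=1}^{2D-1}c_ly^l.
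$$
4. Return $\tilde I_n=\sum_l c_l\hat I_{lm_0}$.

For the noiseless encoder, $\hat I_m$ reduces to a known digamma estimator of entropy (see Zhang, 2012).

### 3.5 Theoretical results

**Theorem 3.2.** *Let $w$ be any encoder and let $\mathrm{MI}(P)<\infty$.*

*(a) For $m\ge1$ and $M\ge1$,*
$$
0\le\mathrm{MI}(P)-\mathbb E\hat I_m\le\tau_P(M)+\frac Mme^{-m/M},\qquad \operatorname{Var}\hat I_m\le\frac{2(3+\log(m+1))^2}{m+1}.
$$
*(b) For $n\ge n_0$,*
$$
0\le\mathrm{MI}(P)-\mathbb E\tilde I_n\le\int_0^12\theta\,\tau_P(c\,\theta\, n\log n)\,d\theta,\qquad \operatorname{Var}\tilde I_n\le n^{-2/3}.
$$

Since the bias has one sign, adding half of its worst-case bound halves it. The main theorem shows that essentially nothing more can be gained.

**Theorem 3.3.** *For every encoder of finite capacity, every $n\ge n_0$ and every $\delta\in[n^{-1/3},1/2]$,*
$$
\Big(\frac12-\delta\Big)\,\tau\Big(\frac{Cn\log n}{\delta}\Big)-\frac{C\log^{3/2}n}{\sqrt n}\ \le\ \mathcal R_n\ \le\ \frac12\,\tau(c\,\delta\, n\log n)+\delta^2+n^{-1/3}.
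$$
*In addition, $\mathcal R_n\le\frac12\tau(n/\log n)+C(\log n)/\sqrt n$.*

The last bound covers small errors, at the price of logarithmic factors inside $\tau$.

Let $n^*(\varepsilon)$ be the least $n\ge1$ with $\mathcal R_n\le\varepsilon$, and let $M(\varepsilon)=\inf\{M\ge3:\tau(M)\le\varepsilon\}$.

**Corollary 3.4.** *Fix $\varepsilon>0$ and $\theta\in(0,1)$, and put $M_\pm=M(2\varepsilon(1\pm\theta))$. There are $c',C'>0$, depending only on $\varepsilon$ and $\theta$, such that every encoder of finite capacity satisfies*
$$
c'\frac{M_+}{\log M_+}\le n^*(\varepsilon)\le C'\frac{M_-}{\log M_-}.
$$
*A ratio is read as infinite when the corresponding $M_\pm$ is infinite.*

## 4 Applications

### 4.1 Entropy estimation

For the noiseless encoder on $k$ symbols, $\log_+(k/M)\le\tau(M)\le k/(eM)$. Corollary 3.4 recovers the sample size $k/\log k$, and Theorem 3.2(b) recovers the optimal bias $O(k/(n\log n))$.

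Capacity alone does not determine the difficulty. Let the encoder reveal a symbol from $\{1,\dots,k\}$ with probability $1/\log k$ and erase it otherwise. Its capacity is one nat, and for $1\le M\le k$,
$$
\tau(M)=\frac{\log(k/M)+O(1)}{\log k}.
$$
Hence $n^*(\varepsilon)=k^{1-2\varepsilon+o(1)}$ for each fixed $\varepsilon<1/2$.

### 4.2 Application to Information Bottleneck

Fix a compact set $\mathcal A\subset\mathbb R\times(0,\infty)$ with at least two points. For $\alpha=(\mu,\sigma)\in\mathcal A$, let $w_\alpha$ be the density of $\mathcal N(\mu,\sigma^2)$. We identify an input with the means and standard deviations assigned to it. The input space is $\mathcal A^d$, and
$$
w(z|x)=\prod_{j=1}^dw_{x_j}(z_j).
$$
The input law may have arbitrary dependence between coordinates.

Let $\mathsf C$ be the capacity for $d=1$. All maximizing input laws $\pi$ have the same output density $q_*$. Moreover, $R(w_\alpha\|q_*)\le\mathsf C$ for every $\alpha$, with equality $\pi$-almost everywhere (Kemperman, 1974). Put
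$$
v(\alpha)=\operatorname{Var}_{Z\sim w_\alpha}\log\frac{w_\alpha(Z)}{q_*(Z)},\qquad \mathsf V=\max_{\pi\text{ maximizing}}\int v\,d\pi .
$$
Both $\mathsf C$ and $\mathsf V$ are positive.

Let $\mathcal R_n^Z$ be the minimax absolute error for estimating the differential entropy $H(Z)$ from $Z_1,\dots,Z_n$ alone. This is the task given to KNIFE and REMEDI.

**Theorem 4.1.** *Fix $\mathcal A$, let $d\to\infty$, and write $\log n=d\mathsf C+a\sqrt{d\mathsf V}$ with $a=a_d$. Let $\psi(a)=\mathbb E(G-a)_+$ for a standard normal $G$. The following hold for $\mathcal R_n$, and also with $\mathcal R^Z_n$ in its place.*

*(i) If $a$ is bounded above and $n\ge d^8$, then $\mathcal R_n=(\frac12+o(1))\sqrt{d\mathsf V}\,\psi(a)$.*

*(ii) If $a\to\infty$ and $a=o(\sqrt d)$, then $\mathcal R_n=\sqrt d\,e^{-(1+o(1))a^2/2}$.*

*In particular, for either problem and every fixed $\varepsilon>0$,*
$$
\log n^*(\varepsilon)=d\mathsf C+(1+o(1))\sqrt{\mathsf V\,d\log d}.
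$$

The choice $\mathcal A=[-1,1]\times\{\sigma\}$ is the bounded-input problem of Goldfeld et al. (2020). Its exact exponent is therefore the capacity of the amplitude-constrained Gaussian channel. The upper bound on $\mathcal R_n^Z$ is attained by minimizing cross-entropy over Gaussian mixtures, so no corrective transformation improves these worst-case asymptotics.

## 5 Conclusion / Future work

For a known encoder of finite capacity, the information tail determines the worst-case error of mutual information estimation, with effective sample size $n\log n$.

The lower bound ranges over all input laws, and structured data may be much easier. Theorem 3.1 concerns a fixed critic, so a trained critic must be evaluated on fresh samples. The estimator for $\mathcal R_n^Z$ is not claimed to be computationally efficient. We have not tested PRODV as a training objective.

## References

- Alemi, Fischer, Dillon and Murphy (2017). Deep variational information bottleneck. *ICLR*.
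- Belghazi et al. (2018). Mutual information neural estimation. *ICML*.
- Dembo and Zeitouni (1998). *Large Deviations Techniques and Applications*. Springer.
- Ghosh, Guntuboyina, Mukherjee and Tran (2026). Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196.
- Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*.
- Han and Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Hao and Orlitsky (2020). Data amplification: instance-optimal property estimation. *ICML*.
- Jiao, Venkat, Han and Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*.
- Kemperman (1974). On the Shannon capacity of an arbitrary channel. *Indag. Math.*
- Last and Penrose (2017). *Lectures on the Poisson Process*. Cambridge.
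- McAllester and Stratos (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- Nilsson, Samaddar, Madireddy and Nyquist (2024). REMEDI: corrective transformations for improved neural entropy estimation. *ICML*.
- Nowozin (2018). Debiasing evidence approximations. *ICLR*.
- Orlitsky, Suresh and Wu (2016). Optimal prediction of the number of unseen species. *PNAS*.
- Pichler, Colombo, Boudiaf, Koliander and Piantanida (2022). A differential entropy estimator for training neural networks. *ICML*.
- Polyanskiy, Poor and Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*.
- Poole, Ozair, van den Oord, Alemi and Tucker (2019). On variational bounds of mutual information. *ICML*.
- Sason and Verdú (2016). $f$-divergence inequalities. *IEEE Trans. Inf. Theory*.
- Song and Ermon (2020). Multi-label contrastive predictive coding. *NeurIPS*.
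- Tishby, Pereira and Bialek (2000). The information bottleneck method. arXiv:physics/0004057.
- Valiant and Valiant (2011). Estimating the unseen. *STOC*.
- van den Oord, Li and Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- van der Vaart (1998). *Asymptotic Statistics*. Cambridge.
- Watanabe and Hayashi (2014). Strong converse and second-order asymptotics of channel resolvability. *ISIT*.
- Wu and Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- Zhang (2012). Entropy estimation in Turing's perspective. *Neural Computation*.

## Appendix A. Justification of the objective

### A.1 Validity

Averaging (1) over the $Y_j$ produces a new critic. We show that its exponential has mean at most one.

Let $f=e^{\bar T}$, so that $\mathbb E^{\mathbb Q}f=1$. For $s>0$, put $a(s)=\mathbb E^{\mathbb Q}\min(f/s,1)$. This function is positive, nonincreasing and locally Lipschitz. Since $sa(s)=\mathbb E^{\mathbb Q}\min(f,s)$,
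$$
\mathbb Q(f>s)\le a(s)\le\min(1,1/s),\qquad (sa(s))'=\mathbb Q(f>s)\quad\text{a.e.}\tag{2}
$$
For a nondecreasing $\omega:[0,1]\to[0,1]$ with $H_\omega=\int_0^1\omega(v)\,dv/v<\infty$, define on $\{f>0\}$
$$
T_\omega(x)=H_\omega-\int_{f(x)}^\infty\omega(a(s))\frac{ds}s .
$$

**Lemma A.1.** *We have $\mathbb E^{\mathbb P}T_\omega\le R(\mathbb P\|\mathbb Q)$ and*
$$
T_\omega\ge\log f-\int_{\min(1,1/f)}^1(1-\omega(v))\frac{dv}v.\tag{3}
$$

*Proof.* For (3), insert $a(s)\le\min(1,1/s)$ in the definition and substitute $v=1/s$.

For the first claim, set
$$
F(s)=\exp\Big(H_\omega-\int_s^\infty\omega(a(u))\frac{du}u\Big),\qquad \Theta(v)=\exp\Big(-\int_v^1\omega(u)\frac{du}u\Big).
$$
Then $\Theta(v)\ge v$, and $F(s)\Theta(a(s))\to1$ as $s\to\infty$. Using $F'=F\omega(a)/s$ and (2), we get almost everywhere
$$
\big(F\,\Theta(a)\big)'=F'\,\frac{\Theta(a)}{a}\,(a+sa')\ge F'\,\mathbb Q(f>s).
$$
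Therefore, for every $s>0$,
$$
\begin{aligned}
\mathbb E^{\mathbb Q}[F(f);f>s]&=F(s)\,\mathbb Q(f>s)+\int_s^\infty F'(u)\,\mathbb Q(f>u)\,du\\
&\le F(s)\Theta(a(s))+\int_s^\infty\big(F\,\Theta(a)\big)'\,du=1.
\end{aligned}
$$
Letting $s\downarrow0$ gives $\mathbb E^{\mathbb Q}[e^{T_\omega};f>0]\le1$. Since $\mathbb P(f>0)=1$, the Donsker–Varadhan inequality gives the claim. ∎

*Proof of Theorem 3.1.* Take $\omega(v)=1-(1-v)^m$, for which $H_\omega=H_m$. Independence of the $Y_j$ and the substitution $s=f(X)/u$ give $\mathbb E[\Psi_m|X]=T_\omega(X)$. The upper bound follows from Lemma A.1. The integral in (3) is at most
$$
\log_+(f/M)+\int_{1/M}^\infty e^{-mv}\frac{dv}v\le\log_+(f/M)+\frac Mme^{-m/M},
$$
which gives the lower bound. ∎

### A.2 A common representation for all batch sizes

The next lemma is related to the integral representations of relative entropy in Sason and Verdú (2016). A single nonnegative function describes the bias at every batch size.

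**Lemma A.2.** *If $\mathrm{MI}(P)<\infty$, there is a measurable $\lambda:(0,1)\to[0,1]$ such that, for all $m\ge1$ and $M>0$,*
$$
\mathrm{MI}(P)-\mathbb E\hat I_m=\int_0^1(1-v)^m\lambda(v)\frac{dv}v,\qquad \int_0^{\min(1,1/M)}\lambda(v)\frac{dv}v\le\tau_P(M).
$$

*Proof.* First let $R=R(\mathbb P\|\mathbb Q)<\infty$ and $f=d\mathbb P/d\mathbb Q$. Put
$$
s(v)=\inf\{s>0:a(s)\le v\},\qquad \lambda(v)=1-v\,s(v).
$$
By (2), $\lambda$ takes values in $[0,1]$. Almost everywhere, $\mathbb P(f<s)=\mathbb E^{\mathbb Q}[f;f<s]=-s^2a'(s)$. Tonelli's theorem and the substitution $v=a(s)$ give
$$
\mathbb E^{\mathbb P}\int_f^\infty\omega(a(s))\frac{ds}s=\int_0^\infty\omega(a(s))\,s\,(-a'(s))\,ds=\int_0^1\omega(v)\,s(v)\,dv.
$$
Here we used that $s(v)=0$ for $v\ge a(0+)$. It follows that
$$
\mathbb E^{\mathbb P}T_\omega=\int_0^1\omega(v)\lambda(v)\frac{dv}v.\tag{4}
$$
Apply (4) and Lemma A.1 to $\omega=\mathbf 1_{(b,1]}$, where $0<b<1$:
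$$
R-\mathbb E^{\mathbb P}\log_+(bf)\le\int_b^1\lambda(v)\frac{dv}v\le R.
$$
Letting $b\downarrow0$ shows that $\int_0^1\lambda\,dv/v=R$. Hence
$$
\int_0^{\min(1,b)}\lambda(v)\frac{dv}v\le\mathbb E^{\mathbb P}\log_+(bf)
$$
for $b<1$, and the same bound is immediate for $b\ge1$. Taking $\omega=1-(1-v)^m$ in (4) gives $R-\mathbb E\Psi_m=\int_0^1(1-v)^m\lambda\,dv/v$.

Now condition on $Z=z$. Take $\mathbb Q=P$ and let $\mathbb P$ be the conditional law of $X$, so that $f=e^{\iota(\cdot,z)}$. Averaging $\lambda$ and the last two statements over $Z$ proves the lemma. ∎

## Appendix B. The minimax risk

### B.1 Analysis of the estimator

**Lemma B.1.** *With $N=m+1$, we have $\operatorname{Var}\hat I_m\le2(3+\log N)^2/N$.*

*Proof.* Write $w_i=w(\cdot|X_i)$ and $\xi_{ij}=w_j(Z_i)/w_i(Z_i)$. Let $\ell_i$ be the integral in the $i$th copy of (1), and let $S_i=\sum_{j\ne i}\xi_{ij}$. Then
$$
0\le\ell_i\le\int_0^1\min(1,uS_i)\frac{du}u\le1+\log_+S_i.
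$$
Given the inputs, the $\ell_i$ are independent and $\mathbb ES_i\le N-1$. Jensen's inequality bounds the conditional mean of $\ell_i$ by $1+\log N$. By Markov's inequality, $\ell_i$ is stochastically dominated by $1+\log N$ plus a standard exponential variable. The conditional variance of $\hat I_m$ is therefore at most $((2+\log N)^2+1)/N$.

It remains to treat $g=\sum_i\mathbb E[\ell_i|X_1,\dots,X_N]$. Fix $j$, and put $W=\sum_{l\ne j}w_l$ and $b_i=W(Z_i)/w_i(Z_i)$. For $i\ne j$, deleting $X_j$ decreases $\ell_i$ by
$$
\begin{aligned}
\int_0^1\min(u\xi_{ij},1)\prod_{l\ne i,j}(1-u\xi_{il})_+\frac{du}u
&\le\frac{e}{1-e^{-1}}\int_0^\infty(1-e^{-u\xi_{ij}})e^{-ub_i}\frac{du}u\\
&\le5\log\Big(1+\frac{w_j(Z_i)}{W(Z_i)}\Big).
\end{aligned}
$$
The last step is Frullani's integral. The conditional expectations of these terms sum to at most $5\int W\log(1+w_j/W)\,dz\le5$.

Including the term $\ell_j$, deleting $X_j$ decreases $g$ by an amount in $[0,6+\log N]$. Replacing $X_j$ therefore changes $g$ by at most $6+\log N$. The Efron–Stein inequality gives $\operatorname{Var}(g/N)\le(6+\log N)^2/(4N)$. Add the two variances. ∎

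*Proof of Theorem 3.2.* Part (a) follows from Lemmas A.2 and B.1 by splitting the bias integral at $v=1/M$.

For (b), the Fejér identity reads
$$
\frac{1-\mathrm{Ch}_D(y)}{D^2(1-y)}=\frac1{D^2}\Big(D+2\sum_{j=1}^{D-1}(D-j)\mathrm{Ch}_j(y)\Big).
$$
The right side is a convex combination of Chebyshev polynomials. By their recurrence, the absolute coefficients of $\mathrm{Ch}_j$ sum to at most $3^j$. Thus
$$
\sum_lc_l=1,\qquad \sum_l|c_l|\le9^D\le n^{0.11},
$$
and on $[0,1]$,
$$
0\le K(y)\le\min\Big(1,\frac{4y}{D^4(1-y)^2}\Big).
$$
By Lemma B.1, the standard deviation of $\tilde I_n$ is at most $Cn^{-0.39}\log^{3/2}n$. This is at most $n^{-1/3}$ for $n\ge n_0$.

The function $y/(1-y)^2$ is increasing, and its value at $e^{-t}$ is at most $t^{-2}$. With $M_*=D^2m_0/2\ge cn\log n$, Lemma A.2 gives
$$
0\le\mathrm{MI}(P)-\mathbb E\tilde I_n=\int_0^1K\big((1-v)^{m_0}\big)\lambda(v)\frac{dv}v\le\int_0^1\min\big(1,(M_*v)^{-2}\big)\lambda(v)\frac{dv}v.
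$$
Write the minimum as $\int_0^12\theta\,\mathbf 1\{v\le1/(\theta M_*)\}\,d\theta$ and apply the second part of Lemma A.2. ∎

### B.2 Two priors

For the rest of this appendix, the capacity is finite, $n\ge n_0$, and $n^{-1/3}\le\delta\le1/2$. Fix an input law $P$ and set
$$
n'=2n,\qquad U=\log n,\qquad L=\lceil12U\rceil,\qquad u_0=U\tanh^2\frac{\sqrt\delta}{2L}\ge\frac{c\delta}{\log n}.
$$
Let $t_0,\dots,t_L$ be the extreme points of $\mathrm{Ch}_L$, mapped affinely to $[u_0,U]$. Let $\gamma_j$ be their Lagrange weights for evaluation at zero. The weights sum to one and alternate in sign. Interpolating the rescaled Chebyshev polynomial therefore gives
$$
B:=\sum_j|\gamma_j|=\mathrm{Ch}_L\Big(\frac{U+u_0}{U-u_0}\Big)=\cosh\sqrt\delta\le1+\delta .
$$
Writing $\boldsymbol\delta_t$ for a point mass, define the probability measures
$$
\eta_0=\frac2{B+1}\sum_j(\gamma_j)_+\boldsymbol\delta_{t_j},\qquad \eta_1=\frac2{B+1}\Big(\boldsymbol\delta_0+\sum_j(-\gamma_j)_+\boldsymbol\delta_{t_j}\Big).
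$$
Their moments agree through degree $L$, and $\eta_1(\{0\})\ge1-\delta/2$.

For $b\in\{0,1\}$, draw a Poisson process of pairs $(x,u)$, $u>0$, with intensity $n'P(dx)\,\eta_b(du)/u$. Put
$$
\mu_b=\eta_b(\{0\})\,P+\sum_{(x,u)}\frac u{n'}\boldsymbol\delta_x,\qquad P_b=\frac{\mu_b}{|\mu_b|},
$$
where $|\mu_b|$ is the total mass. Set $P_b=P$ if this mass is zero. Then $\mathbb E\mu_b=P$ and $\operatorname{Var}|\mu_b|\le U/n'$.

**Lemma B.2.** *The laws of $n$ samples from $P_0$ and from $P_1$, averaged over the priors, are within total variation distance $C(\log n)/n$.*

*Proof.* First observe a Poisson process with intensity $n'\mu_b$. By the marking theorem, it can be generated as follows. Independently for each $j\ge1$, draw a Poisson number of points from $P$, with mean
$$
n'\int\frac{e^{-u}u^{j-1}}{j!}\,\eta_b(du),
$$
and repeat each of these points $j$ times. The atom of $\eta_b$ at zero contributes to $j=1$.

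The total variation between the two experiments is at most the sum over $j$ of the absolute differences of these means. Expand $e^{-u}$ in a power series. Terms of total degree at most $L$ cancel, so the sum is at most
$$
n'\sum_{k>L}\frac{(2U)^k}{k!}\le n'2^{-L}\le2n^{-7}.
$$
The total number of observed points has mean $2n$ and variance at most $2n(1+U)$. It is therefore at least $n$ except with probability $2(1+U)/n$. On that event, $n$ of the points, selected in random order, are conditionally independent samples from $P_b$. ∎

### B.3 Separation and concentration

Define $J(\mu)=|\mu|\,\mathrm{MI}(\mu/|\mu|)$, with $J(0)=0$, and let $j_b=\mathbb EJ(\mu_b)$.

With overlapping outputs, contributions to $j_1-j_0$ from different values of $z$ might cancel. The next proof shows that they all have the same sign.

**Lemma B.3.** *With $M=2e^2n'/u_0$,*
$$
j_1-j_0\ge(1-\delta/2)\,\tau_P(M)-U/n'.
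$$

*Proof.* Put $r(x,z)=w(z|x)/p(z)$ and $Y_b(z)=\int r(x,z)\,\mu_b(dx)$. The chain rule for relative entropy gives
$$
J(\mu_b)=\int R(w(\cdot|x)\|p)\,\mu_b(dx)-\int Y_b\log Y_b\ p\,dz+|\mu_b|\log|\mu_b|.\tag{5}
$$
The first term has mean $\mathrm{MI}(P)$ for both priors. The last has mean in $[0,U/n']$.

Fix $z$ with $p(z)>0$, so that $\mathbb E^Pr=\mathbb EY_b=1$. We use the identity
$$
y\log y-y+1=\int_0^\infty\big(e^{-vy}-e^{-v}+v(y-1)e^{-v}\big)\frac{dv}{v^2}.
$$
Its integrand is nonnegative, and it is verified by differentiating twice in $y$. Together with the Laplace functional of a Poisson process, it yields
$$
\mathbb E\,Y_b\log Y_b=\int_0^\infty\big(e^{-A_b(v)}-e^{-v}\big)\frac{dv}{v^2},
$$
where
$$
A_b(v)=n'\,\mathbb E^P\varphi_b(vr/n'),\qquad\varphi_b(t)=\int\frac{1-e^{-tu}}u\,\eta_b(du).
$$
The last integrand is read as $t$ at $u=0$.

The derivative $(\varphi_1-\varphi_0)'(t)$ equals $2/(B+1)$ times the error at zero of interpolating $u\mapsto e^{-tu}$ at the nodes $t_j$. By the Lagrange remainder formula, that error is
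$$
\frac{(-t)^{L+1}e^{-t\xi}}{(L+1)!}\prod_{j=0}^L(-t_j)\ge0
$$
for some $\xi\in[0,U]$. Hence $\varphi_1\ge\varphi_0$. We also have $\varphi_1(t)\ge(1-\delta/2)t$ and $\varphi_0(t)\le1/u_0$. With $M_0=2n'/u_0$, these bounds give
$$
A_1(v)-A_0(v)\ge(1-\delta/2)\,\mathbb E^P(vr-M_0)_+.
$$
Since $A_1(v)\le v$, we have $e^{-A_0}-e^{-A_1}\ge e^{-v}(A_1-A_0)$. For $0<h<1$,
$$
\int_0^\infty e^{-v}(v-h)_+\frac{dv}{v^2}\ge\int_h^1\frac{(1-v)(v-h)}{v^2}\,dv\ge\log\frac1h-2,
$$
and the left side is nonnegative for every $h>0$. Taking $h=M_0/r$, we obtain
$$
\mathbb E\,Y_0\log Y_0-\mathbb E\,Y_1\log Y_1\ge(1-\delta/2)\,\mathbb E^P\big[r\log_+(r/M)\big].
$$
Integrate against $p(z)\,dz$ and use (5). ∎

**Lemma B.4.** *With the same $M$,*
$$
\mathbb E|\mathrm{MI}(P_b)-j_b|\le\frac{C\log^{3/2}n}{\sqrt n}+\tau(M)\sqrt{\frac{\log n}n}.
$$

*Proof.* Add an atom of mass $t$ to $\mu$, and condition on which of the two components produced the input. The chain rule bounds the change in $J$ by the total mass times the entropy of that choice. Thus
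$$
0\le J(\mu+t\boldsymbol\delta_x)-J(\mu)\le t\big(1+\log(1+|\mu|/t)\big).
$$
For $t=u/n'$ with $u\ge u_0$, this is at most $t(C\log n+|\mu|)$.

The Poisson Poincaré inequality bounds the variance of a square-integrable functional by the integral, against the intensity, of its mean squared change under adding one point (Last and Penrose, 2017, Theorem 18.7). It gives
$$
\operatorname{Var}J(\mu_b)\le\frac U{n'}\,\mathbb E(C\log n+|\mu_b|)^2\le\frac{C\log^3n}n.
$$
The capacity is at most $\log M+\tau(M)$, and $\log M\le C\log n$. Hence
$$
\mathbb E|\mathrm{MI}(P_b)-J(\mu_b)|\le(C\log n+\tau(M))\sqrt{U/n'}.
$$
Combine the two bounds. ∎

### B.4 The result

*Proof of Theorem 3.3.* Let $\mathbb E_b$ denote expectation under prior $b$. By Lemma B.2, every estimator satisfies
$$
\mathbb E_0|\hat I-j_0|+\mathbb E_1|\hat I-j_1|\ge\Big(1-\frac{C\log n}n\Big)|j_1-j_0|.
$$
Apply Lemmas B.3 and B.4 and take the supremum over $P$:
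$$
\mathcal R_n\ge\Big(\frac12-\frac\delta4-C\sqrt{\frac{\log n}n}\Big)\tau(M)-\frac{C\log^{3/2}n}{\sqrt n}.
$$
Since $M\le Cn(\log n)/\delta$ and $\delta\ge n^{-1/3}$, the lower bound follows for $n\ge n_0$.

For the upper bound, every $M'>0$ satisfies $\tau(\theta M')\le\tau(\delta M')+\log_+(\delta/\theta)$. By Theorem 3.2(b), the bias of $\tilde I_n$ therefore lies between $0$ and $\tau(c\delta n\log n)+\delta^2/2$. Add half of the latter number to $\tilde I_n$ and use the variance bound. The final assertion follows in the same way from Theorem 3.2(a), with $m=n-1$ and $M=n/\log n$. ∎

*Proof of Corollary 3.4.* Choose $\delta$ small and then $n_1$ large, depending only on $\varepsilon$ and $\theta$. For $n\ge n_1$, Theorem 3.3 gives two implications:

- If $c\delta n\log n\ge M_-$, then $\mathcal R_n\le\varepsilon$.
- If $\mathcal R_n\le\varepsilon$, then $M_+\le Cn(\log n)/\delta$.

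The first yields the upper bound. For the lower bound, apply the second at $n=\max(n^*,n_1)\le n_1n^*$. ∎

## Appendix C. Gaussian encoders

Constants in this appendix may depend on $\mathcal A$. For a law $\pi$ on $\mathcal A$, let $q_\pi=\int w_\alpha\,d\pi$. Compactness gives a common Gaussian envelope for these densities, and
$$
|\log q_\pi(z)|\le C(1+z^2).\tag{6}
$$
In particular, the variables $\log(w_\alpha/q_\pi)(Z)$ with $Z\sim w_\alpha$ have uniformly bounded exponential moments near zero. By dominated convergence, $v(\alpha)$ and $R(w_\alpha\|q_\pi)$ are continuous in $\alpha$, and $\mathrm{MI}(\pi)$ is weakly continuous.

### C.1 The information tail

For a density $q_0$ on $\mathbb R^d$, put
$$
\tau_0(M)=\sup_x\ \mathbb E_{Z\sim w(\cdot|x)}\log_+\frac{w(Z|x)}{Mq_0(Z)}.
$$
Since $\mathbb E\log_+(\beta q_0(Z)/p(Z))\le\beta$, every $\beta>0$ satisfies
$$
\tau(M)\le\tau_0(\beta M)+\beta.\tag{7}
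$$

**Lemma C.1.** *In either regime of Theorem 4.1, there are finite mixtures $q_0$ of densities $q_\pi^{\otimes d}$ with the following property. If*
$$
\log M=\log n+O(\log d+a_+^2),
$$
*then both $\tau(M)$ and $\tau_0(M)$ equal $(1+o(1))\sqrt{d\mathsf V}\,\psi(a)$ in regime (i), and $\sqrt d\,e^{-(1+o(1))a^2/2}$ in regime (ii).*

*Proof.* The permitted shift in $\log M$ is $o(\sqrt d\,(1+a_+))$, which affects neither expression. By (7) with $\beta=d^{-2}e^{-a_+^2}$, it suffices to bound $\tau$ from below and $\tau_0$ from above.

*Lower bound.* Take $P=\pi^{\otimes d}$, where $\pi$ attains $\mathsf V$. Then $\iota$ is a sum of $d$ independent, identically distributed variables with mean $\mathsf C$ and variance $\mathsf V$.

By Lindeberg's replacement argument, a sum of $d$ independent variables with bounded third absolute moments is within Wasserstein-1 distance $O(d^{1/3})$ of the normal law with the same mean and variance. This gives the bound in regime (i).

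In regime (ii), use
$$
\tau(M)\ge\sqrt d\,\Pr(\iota\ge\log M+\sqrt d).
$$
By the moderate deviation principle, this probability is $e^{-(1+o(1))a^2/2}$ (Dembo and Zeitouni, 1998, Theorem 3.7.1).

*Upper bound.* Fix $\rho>0$. The set $\mathcal K=\{\pi:\int v\,d\pi\ge\mathsf V+\rho\}$ is weakly compact and contains no maximizing law. Each $\pi\in\mathcal K$ therefore satisfies $\int R(w_\alpha\|q_\pi)\,d\pi<\mathsf C$. By continuity and a finite subcover, there are $\pi_1,\dots,\pi_k$ and $c_\rho>0$ such that
$$
\min_{j\le k}\int R(w_\alpha\|q_{\pi_j})\,\pi(d\alpha)\le\mathsf C-c_\rho\qquad\text{for all }\pi\in\mathcal K.
$$
Let $q_0$ be the equal mixture of $q_*^{\otimes d}$ and the $q_{\pi_j}^{\otimes d}$.

Given $x\in\mathcal A^d$, choose a component according to the empirical law of its coordinates. Then $\log(w(Z|x)/q_0(Z))\le S+\log(k+1)$, where $S$ is a sum of $d$ independent variables. There are two cases.

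1. *The empirical law lies in $\mathcal K$.* We can arrange that $\mathbb ES\le d(\mathsf C-c_\rho)$. A Chernoff bound gives
$$
\mathbb E(S-t)_+\le(d\mathsf C-t)_++O(e^{-c_\rho'd}),
$$
which suffices in both regimes.

2. *The empirical law lies outside $\mathcal K$.* Using $q_*$, we have $\mathbb ES\le d\mathsf C$ and $\operatorname{Var}S\le d(\mathsf V+\rho)$. In regime (i), apply the normal approximation above. In regime (ii), use $y_+\le e^{\theta y}/\theta$ and, for small $\theta>0$,
$$
\log\mathbb Ee^{\theta(S-d\mathsf C)}\le\tfrac12\theta^2d(\mathsf V+\rho)+C\theta^3d.
$$
The choice $\theta=a\sqrt{\mathsf V/d}/(\mathsf V+\rho)=o(1)$ gives the bound
$$
\sqrt d\,\exp\Big(-(1+o(1))\frac{a^2\mathsf V}{2(\mathsf V+\rho)}\Big).
$$

Let $\rho$ tend to zero sufficiently slowly with $d$. ∎

### C.2 Approximation by mixtures

For an integer $M\ge1$ and $\beta\in(0,1/4]$, let $\mathcal Q$ consist of the densities
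$$
q=\frac{1-\beta}M\sum_{j=1}^Mw(\cdot|x_j)+\beta q_0,\qquad x_1,\dots,x_M\in\mathcal A^d.
$$

**Lemma C.2.** *For every input law, $\inf_{q\in\mathcal Q}R(p\|q)\le E$, where*
$$
E=\tau_0(\beta^4M)+2\log(1/\beta)\min\big(1,\tau(\beta^3M/e)\big)+C\beta\big(d+\log(1/\beta)\big).
$$

*Proof.* Draw the $x_j$ independently from $P$. Fix $z$ and write
$$
r=\frac{w(z|\cdot)}{p(z)},\qquad b=\mathbb E^P[r;r>\beta^3M],\qquad y=\log_+\frac{p(z)}{\beta q_0(z)}.
$$
We always have $\log(p/q)\le y$.

The average of $r(x_j)\mathbf 1\{r(x_j)\le\beta^3M\}$ has mean $1-b$ and variance at most $\beta^3$. By Chebyshev's inequality, $q/p\ge1-b-2\beta$ with probability at least $1-\beta$.

If $b\le1-4\beta$, convexity gives $-\log(1-b-2\beta)\le2(b+2\beta)\log(1/\beta)$. If $b>1-4\beta$, then $y\le by+4\beta y$. In both cases,
$$
\mathbb E\log\frac{p(z)}{q(z)}\le by+4\beta y+2(b+2\beta)\log(1/\beta).
$$
Now average over $z\sim p$.

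- When $r(x)>\beta^3M$, we have $y\le\log_+(w(z|x)/(\beta^4Mq_0(z)))$. Hence $\mathbb E[by]\le\tau_0(\beta^4M)$.
- The mean of $b$ is $\Pr(\iota>\log(\beta^3M))\le\min(1,\tau(\beta^3M/e))$.
- By (6), the mean of $y$ is at most $Cd+\log(1/\beta)$.

These three bounds prove the lemma. ∎

### C.3 The result

*Proof of Theorem 4.1.* For $\mathcal R_n$, use the lower bound of Theorem 3.3 with $\delta=1/\log n$ and its final upper bound. Lemma C.1 evaluates both. The additive errors are negligible in both regimes.

An estimator of $H(Z)$ gives an estimator of $\mathrm{MI}(P)$: simulate the $Z_i$ and subtract the sample mean of the entropies $H(w(\cdot|X_i))$. Hence $\mathcal R_n^Z\ge\mathcal R_n-Cd/\sqrt n$, which proves the lower bounds for $\mathcal R_n^Z$.

For the upper bounds, take $\beta=d^{-2}e^{-a_+^2}$ and $M=\lfloor n\beta^2/d^3\rfloor$. Then $M\ge1$ for large $d$. Let
$$
\hat H=\min_{q\in\mathcal Q}\frac1n\sum_{i=1}^n-\log q(Z_i).
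$$
The functions $\log q$ have $2dM$ bounded parameters. The function $C(d+|z|^2)$, whose $L^2(p)$ norm is $O(d)$, is both an envelope for them and a Lipschitz constant with respect to the sup norm of the parameters.

Their bracketing number at relative width $t$ is therefore at most $(C/t)^{2dM}$. The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) bounds the expected uniform deviation of the empirical cross-entropy by
$$
\frac{Cd}{\sqrt n}\int_0^1\sqrt{2dM\log(C/t)}\,dt\le C\beta.
$$
By Lemma C.2, the smallest population cross-entropy lies in $[H(Z),H(Z)+E]$. The estimator $\hat H-E/2$ thus has risk at most $E/2+C\beta$. By Lemma C.1, this has the asymptotics stated in (i) and (ii).

Finally, fix $\varepsilon>0$ and $\rho\in(0,1)$. By (ii), both risks tend to infinity when $a\sim(1-\rho)\sqrt{\log d}$, and to zero when $a\sim(1+\rho)\sqrt{\log d}$. Both are nonincreasing in $n$, which gives the formula for $n^*(\varepsilon)$. ∎
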